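# Non-Orthogonal and Overcomplete Tensor Factorization under Worst-Case Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor factorization algorithms trade generality for robustness. Simultaneous diagonalization accepts coherent factors but is known to tolerate only very small errors, while the more robust methods need orthogonal, incoherent or random factors. We remove this tradeoff for well-conditioned factors. We give a polynomial-time algorithm that factors a $d\times d\times d$ tensor under arbitrary noise of operator norm $d^{-1/4-\delta}$, for any fixed $\delta>0$. The factors may be coherent, asymmetric and adversarially chosen, no whitening matrix is needed, and the rank may be as large as $d^{5/4-\delta}$. The noise exponent $1/4$ is optimal under the planted clique conjecture. Our main tool is a simultaneous diagonalization procedure that extracts one common factor from a family of matrices without assuming that the rest of the family is nearly diagonalizable. The results extend to tensors of any fixed order.

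## 1 Introduction

We observe a tensor
$$\hat T=\sum_{i=1}^k\pi_i\,a_i\otimes b_i\otimes c_i+R,\qquad \|R\|\le\epsilon, \tag{1}$$
and wish to recover the weights $\pi_i$ and the unit vectors $a_i,b_i,c_i\in\mathbb R^d$. Nothing is known about $R$ except its operator norm. This is the usual model in the method of moments, where $R$ collects sampling error and misspecification [2].

Kuleshov, Chaganty and Liang [1] attack (1) by simultaneously diagonalizing projections of $\hat T$. Their approach needs neither whitening nor incoherence: it is enough that the factors have bounded inverse factors. They show that the error is then proportional to $\epsilon$. However, their bound is a first-order expansion as $\epsilon\to0$, and it describes the minimizer of a nonconvex objective. It leaves open how large $\epsilon$ may be if this accuracy is to be reached efficiently. Janzamin et al. [9] likewise list the most robust factorization algorithm as an open problem.

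We show that for well-conditioned factors the answer is $\epsilon=d^{-1/4\pm o(1)}$. From a *statistical* perspective, our algorithm has error $O(\epsilon)$ below this level for linearly independent factors, with no asymptotic remainder. From an *optimization* perspective, it needs no initialization and runs in polynomial time. Tolerating polynomially more noise would refute the planted clique conjecture.

The algorithm needs only *approximate* inverse factors, and these can exist when $k\gg d$. We therefore also obtain an algorithm for coherent overcomplete tensors of rank up to $d^{5/4-\delta}$ under a deterministic condition. To our knowledge this is new even without noise.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a tensor, $\|R\|$ is the maximum of $R(x,y,z)$ over unit vectors. The matrix $T(I,I,z)$ is the projection of $T$ along $z$ in the third mode. For a matrix $X$ let
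$$\operatorname{dil}(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
We set $r=\lceil k/d\rceil$. We work in real arithmetic and treat eigendecompositions and semidefinite programs as polynomial-time primitives.

## 2 Background

### 2.1 Tensor factorization algorithms

| Method | Factors | Rank | Worst-case noise $\epsilon$ |
|---|---|---|---|
| Power method, SVD start [2, 3] | orthogonal | $d$ | $d^{-1/2}$ |
| Sum of squares [5] | orthogonal | $d$ | $d^{-1/2}$ |
| Alternating updates [4] | incoherent | $O(d)$ | $d^{-1/2}$ |
| Jennrich's algorithm [6, 7] | independent | $d$ | $1/\mathrm{poly}(d)$ |
| Joint diagonalization [1] | independent | $d$ | first order only |
| **This paper** | Definition 1 | $d^{5/4-\delta}$ | $d^{-1/4-\delta}$ |

*Table 1: Guarantees for well-conditioned third-order tensors, omitting logarithmic factors.*

The sum-of-squares method tolerates constant noise in the spectral norm of a $d\times d^2$ flattening, which can be $\sqrt d$ times larger than $\|R\|$. The robust fourth-order algorithm of [13] also measures noise through a flattening. The level $d^{-1/4}$ was reached for a single factor under independent Gaussian noise in [8]. Vijayaraghavan [10] discusses the tension between robustness and generality.

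For $k>d$, noiseless algorithms are known under Kruskal's condition [11] and for generic factors with $k$ approaching $2d$ [12]. Random factors can be recovered up to rank about $d^{3/2}$ [5]. These results are incomparable with ours: the first two are exact but limited to linear rank, and the third uses randomness of the factors.

### 2.2 Approximate inverse factors

**Definition 1.** Let $\kappa\ge2$ and $\nu\ge0$. A matrix $U\in\mathbb R^{d\times k}$ with unit columns $u_i$ is *$(\kappa,\nu)$-conditioned* if:

1. every submatrix with at most $d$ columns has norm at most $\kappa$;
2. for every $i$ there is a vector $u_i'$ with $\|u_i'\|\le\kappa$, $\langle u_i',u_i\rangle=1$, and $|\langle u_i',u_j\rangle|\le\nu$ for $j\ne i$.

The vectors $u_i'$ are not given to the algorithm. Assuming condition 1, here are four ways to obtain them.

- *Independent factors.* If $\sigma_k(U)\ge1/\kappa$, the rows of the pseudoinverse give $\nu=0$. This is the setting of [1].
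- *Incoherent factors.* Taking $u_i'=u_i$ makes $\nu$ the incoherence.
- *Perturbed factors.* Take $k\le d^2$ unit vectors that satisfy condition 1 with a constant. Add independent vectors $\rho g_i$, with $g_i\sim\mathcal N(0,I/d)$ and $\rho>0$ constant, and normalize. With high probability, $u_i'\propto g_i$ gives $\kappa=O(\sqrt{\log d})$ and $\nu=O(\sqrt{\log d/d})$.
- *Locally independent factors.* If every set of at most $s$ columns has least singular value at least $1/\kappa$, where $16\kappa^4\le s\le d$, then $U$ is $(2\kappa,4\kappa^2/\sqrt s)$-conditioned. This is a dual certificate as in compressed sensing [21]; see Appendix D.

### 2.3 Simultaneous diagonalization

Symmetric matrices $M_1,\dots,M_L$ are simultaneously diagonalizable if $M_l=U\Lambda_lU^\top$ with $U$ invertible and each $\Lambda_l$ diagonal. A column $\phi$ of $U$ and the matching row $\psi$ of $U^{-1}$ then satisfy
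$$M_l\psi=\lambda_l\phi\quad\text{for all }l,\qquad\langle\psi,\phi\rangle\neq0. \tag{2}$$
Existing analyses, such as [14, 15], assume that the entire family is close to a diagonalizable one. The families we construct need not be. We will know only that (2) holds approximately for the factors we want.

## 3 Tensor factorization via lifted simultaneous diagonalization

As in [1], we symmetrize the projections. Let $D(z)=\operatorname{dil}(\hat T(I,I,z))$ and $D_l=D(e_l)$. Each term of (1) gives an approximate solution of (2) for the $D_l$, with $\lambda=c_i$. The total residual, however, can be $\epsilon\sqrt d\gg1$.

We shrink the residual by passing to larger matrices. For $s,t\in[2d]$ define
$$W_{st}=\sum_l(D_l)_{st}D_l,\qquad W^{(n)}_{st}=\sum_{l_1,\dots,l_{n-1}}W_{sl_1}\otimes W_{l_1l_2}\otimes\cdots\otimes W_{l_{n-1}t}. \tag{3}$$
Each link of this chain multiplies the high-dimensional part of the error by roughly $\epsilon^2\sqrt d$. This is the source of the threshold $d^{-1/4}$. Forming matrices from networks of copies of a tensor is an established technique for random instances [16, 17, 18]. Our analysis of (3) is deterministic.

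> **Algorithm 1.** Input: $\hat T$ and parameters $k,\kappa,\nu,\epsilon,\delta$.
>
> 1. Form (3) with $n=2\lceil1/\delta\rceil$. Apply Theorem 2 to the family $(W^{(n)}_{st})$, obtaining a list of $2d\times2d$ matrices.
> 2. For each eigenvector $y$ of the symmetric part of a listed matrix, compute the leading right singular vectors $w_l$ of the map $z\mapsto D(z)y$. Apply Theorem 2 to $(D(w_l))$, obtaining rough candidates for the $c_i$.
> 3. Repeat steps 1 and 2 for the other two modes.
> 4. Refine the candidates by Lemma 4. Test all triples by Lemma 5, and return one triple from each cluster.

**Theorem 1 (Tensor factorization under worst-case noise).** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/4$ and $\beta=\kappa^{-C_0/\delta}d^{-\delta}$. Suppose that the three factor matrices in (1) are $(\kappa,\nu)$-conditioned, that $1\le|\pi_i|\le\kappa$, and that*
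$$0<\epsilon\le\beta d^{-1/4},\qquad r-1\le\beta d^{1/4},\qquad\nu r\le\beta. \tag{4}$$
*Then Algorithm 1 runs in time $(d\kappa)^{O(1/\delta)}\log(1/\epsilon)$. With probability at least $0.99$ it returns exactly $k$ terms. Up to their order and sign changes within each term,*
$$\|\tilde a_i-a_i\|+\|\tilde b_i-b_i\|+\|\tilde c_i-c_i\|+|\tilde\pi_i-\pi_i|\le\kappa^{O(1)}(\epsilon+\nu r)\quad\text{for all }i.$$

For linearly independent factors we have $r=1$ and $\nu=0$. Only the first condition in (4) remains, and the error is $\kappa^{O(1)}\epsilon$.

For locally independent factors with $s=\lceil\sqrt d\rceil$, the theorem allows $k$ up to $\kappa^{-O(1/\delta)}d^{5/4-\delta}$. The error is still polynomially small in $d$.

## 4 Perturbation analysis for simultaneous diagonalization

Proofs for this section are in Appendix A. The first result finds approximate solutions of (2) in an arbitrary symmetric family.

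**Theorem 2 (Extracting one common factor).** *There are an absolute constant $c_0>0$ and a randomized algorithm with the following property. The input consists of symmetric matrices $M_1,\dots,M_L\in\mathbb R^{N\times N}$, numbers $\gamma>0$ and $0<\alpha\le1/2$, and a number*
$$Z\ge\max\{N,\,L,\,1/\alpha,\,\max_l\|M_l\|/\gamma\}.$$
*In time $Z^{O(1)}$ the algorithm outputs a list of unit vectors in $\mathbb R^L$. Suppose that unit vectors $\psi,\lambda$ and a vector $\phi$ satisfy*
$$\langle\psi,\phi\rangle\ge\gamma,\qquad\Big(\sum_l\|M_l\psi-\lambda_l\phi\|^2\Big)^{1/2}\le\frac{c_0\gamma\alpha^2}{\log^4Z}.$$
*Then, with probability at least $1-Z^{-10}$, the list contains a vector within $\alpha$ of $\lambda$.*

The algorithm takes $O(\log Z)$ random combinations of the $M_l$ and branches on their generalized eigenvalues. The pencils involved can be indefinite or singular, so their approximate eigenspaces need not be orthogonal. We control the branching with a potential function that is superadditive over separated eigenvalue windows.

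The second result supplies the small residual that Theorem 2 requires.

**Lemma 1 (Lifting).** *Let $W_{st}$, $s,t\in[2d]$, be symmetric matrices, and define $W^{(n)}_{st}$ as in (3). Suppose that*
$$(W_{st}\psi)_j=\phi_j\Lambda_{st}+(Y_j)_{st},$$
*where $\|\phi\|=1$ and $\Lambda$ and the $Y_j$ are symmetric. If $\|\Lambda\|_F\le K$ and $\|\sum_jY_j^2\|\le\eta^2$ with $\eta\le1\le K$, then*
$$\Big(\sum_{s,t}\big\|W^{(n)}_{st}\psi^{\otimes n}-(\Lambda^n)_{st}\,\phi^{\otimes n}\big\|^2\Big)^{1/2}\le(2K)^n\eta+\sqrt{2d}\,\eta^n.$$

## 5 Perturbation analysis for non-orthogonal tensor factorization

Proofs for this section are in Appendix B. We assume the hypotheses of Theorem 1, except that only Lemma 3 uses the lower bound $|\pi_j|\ge1$. Define
$$\epsilon_0=\epsilon+\kappa^4(r-1)/\sqrt d,\qquad\epsilon_1=\kappa\epsilon+\kappa^3\nu r,\qquad\alpha_0=1/(20\kappa).$$

**Lemma 2 (Structure of projections).** *The following hold in each of the three modes.*

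*(a) For a unit vector $z$, the matrix $\hat T(I,I,z)$ is within $\epsilon_0$, in spectral norm, of a sum of at most $d$ of the terms $\pi_j\langle c_j,z\rangle a_jb_j^\top$. This sum, which we call the head, has Frobenius norm at most $\kappa^3$.*

*(b) For each $i$, $\|\hat T(I,I,c_i')-\pi_ia_ib_i^\top\|\le\epsilon_1$.*

**Random projections.** The first call to Theorem 2 locates a subspace of dimension $\kappa^{O(1/\delta)}$ that nearly contains $c_i$. Projections along this subspace have a small total residual, so the second call needs no lifting.

**Lemma 3 (Rough estimates).** *With probability at least $0.99$, steps 1–3 produce a list of $(d\kappa)^{O(1/\delta)}$ unit vectors that contains a vector within $\alpha_0$ of every $a_i$, $b_i$ and $c_i$.*

**Plug-in projections.** Kuleshov et al. [1] sharpen rough estimates by projecting along their inverse factors. Our rough estimates cannot simply be inverted, so we find the projection direction by a convex program. Given unit vectors $\hat b,\hat c$ and a radius $\alpha$, find $x,y,z$ such that
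$$\|x\|\le2\kappa,\quad\|y-\hat b\|,\ \|z-\hat c\|\le\alpha,\quad\big\|\hat T(x,I,I)-(y\hat c^\top+\hat bz^\top-\hat b\hat c^\top)\big\|\le2\epsilon_1+\alpha^2. \tag{5}$$

**Lemma 4 (Refinement).** *Suppose $|\pi_i|\ge1/2$, and let $\hat b,\hat c$ be within $\alpha\le\alpha_0$ of $b_i,c_i$. Then (5) is feasible. For every solution, $y/\|y\|$ and $z/\|z\|$ are within $8\kappa(\epsilon_1+\alpha^2)$ of $b_i$ and $c_i$. After $O(\log(1/\epsilon_1))$ iterations the error is at most $14\kappa\epsilon_1$.*

It remains to discard false candidates. We *accept* a triple of unit vectors $(\tilde a,\tilde b,\tilde c)$ if there are $x,y$ of norm at most $2\kappa$ with
$$\|\hat T(x,I,I)-\tilde b\tilde c^\top\|\le30\kappa\epsilon_1,\qquad\|\hat T(I,y,I)-\tilde a\tilde c^\top\|\le30\kappa\epsilon_1. \tag{6}$$
An accepted triple receives the weight $\tilde\pi=1/\langle x,\tilde a\rangle$.

**Lemma 5 (Certification).** *If $|\pi_i|\ge1/2$, every triple whose vectors are within $14\kappa\epsilon_1$ of $a_i,b_i,c_i$ is accepted. Conversely, every accepted triple and its weight are within $\kappa^{O(1)}\epsilon_1$ of some $(a_j,b_j,c_j,\pi_j)$, up to sign changes within that term.*

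*Proof of Theorem 1.* Apply Lemma 4 to all pairs from the list of Lemma 3, in each pair of modes. Then test all triples of refined vectors. By Lemma 5, every term is approximated by an accepted triple, and every accepted triple approximates a term.

For $i\neq j$ we have $\|c_i\pm c_j\|\ge(1-\nu)/\kappa$. For large $C_0$ this far exceeds the approximation error. Clustering the accepted triples by $\pm\tilde c$ therefore gives exactly $k$ clusters. ∎

## 6 Higher-order tensors

Only the link $W_{st}$ has to change at higher order. The proof is in Appendix C.

**Theorem 3.** *Fix $p\ge4$. Theorem 1 holds for tensors of order $p$ with $(\kappa,\nu)$-conditioned factor matrices, when the first condition in (4) is replaced by $0<\epsilon\le\beta d^{-(p-2)/4}$. The constants depend on $p$.*

## 7 Lower bounds

The noise exponent in Theorem 1 is optimal under a standard conjecture, and the error term $\nu$ is unavoidable. The first statement rests on the parity tensor of Frieze and Kannan [22], whose connection with planted cliques is developed in [22, 23]. Proofs are in Appendix D.

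**Proposition 1.** *Fix $0<\delta\le1/4$. Suppose a polynomial-time algorithm, given any $u^{\otimes3}+R$ with $\|u\|=1$ and $\|R\|\le d^{-1/4+\delta}$, returns a vector within $1/10$ of $\pm u$ with probability $2/3$. Then a clique of size $\lceil d^{1/2-\delta/2}\rceil$ planted in $G(d,1/2)$ can be found in polynomial time with probability $2/3-o(1)$.*

**Proposition 2.** *Let $\nu=2^{-m}$ for an integer $m\ge1$, and let $d\ge2/\nu^2$. There is a tensor with two exact $(2,\nu)$-conditioned decompositions, each with $k\le d$ and $1\le|\pi_i|\le2$, such that every factor of one is at distance at least $\nu/2$ from every factor of the other and from its negative.*

## 8 Discussion

For well-conditioned factors, coherence and moderate overcompleteness leave the noise exponent unchanged. Simultaneous diagonalization reaches that exponent once it is applied to lifted matrices and asked for one factor at a time.

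Our guarantee has limitations. The exponents in the running time and in the dependence on $\kappa$ grow as $1/\delta$, and we do not claim that the algorithm is practical. We also do not know whether the rank bound $d^{5/4}$ can be raised toward the value $d^{3/2}$ known for random factors.

## References

[1] V. Kuleshov, A. Chaganty, P. Liang. Tensor factorization via matrix factorization. AISTATS, 2015.

[2] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[3] Y. Wang, A. Anandkumar. Online and differentially-private tensor decomposition. NIPS, 2016.

[4] A. Anandkumar, R. Ge, M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.

[5] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[6] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl., 1993.

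[7] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.

[8] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT, 2015.

[9] M. Janzamin, R. Ge, J. Kossaifi, A. Anandkumar. Spectral learning on matrices and tensors. arXiv:2004.07984.

[10] A. Vijayaraghavan. Efficient tensor decomposition. arXiv:2007.15589.

[11] S. Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693.

[12] P. Kothari, A. Moitra, A. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. FOCS, 2025.

[13] S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT, 2019.

[14] B. Afsari. Sensitivity analysis for the problem of matrix joint diagonalization. SIAM J. Matrix Anal. Appl., 2008.

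[15] H. He, D. Kressner. A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence. arXiv:2402.16557.

[16] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. STOC, 2016.

[17] A. Moitra, A. Wein. Spectral methods from tensor networks. STOC, 2019.

[18] J. Ding, T. d'Orsi, C.-H. Liu, D. Steurer, S. Tiegel. Fast algorithm for overcomplete order-3 tensor decomposition. COLT, 2022.

[19] J. Kovač-Striko, K. Veselić. Trace minimization and definiteness of symmetric pencils. Linear Algebra Appl., 1995.

[20] C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. STOC, 2007.

[21] E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inform. Theory, 2005.

[22] A. Frieze, R. Kannan. A new approach to the planted clique problem. FSTTCS, 2008.

[23] S. C. Brubaker, S. Vempala. Random tensors and planted cliques. arXiv:0905.2381.

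[24] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proofs for simultaneous diagonalization

### A.1 Proof of Theorem 2

Rescale so that $\gamma=1$, and let $\zeta=c_0\alpha^2/\log^4Z$. It suffices to succeed with constant probability, since we can repeat $O(\log Z)$ times and merge the lists. Write $M(g)=\sum_lg_lM_l$. For a standard Gaussian vector $g$,
$$\mathbb E\,\|M(g)\psi-\langle g,\lambda\rangle\phi\|^2\le\zeta^2.$$

**Setup.** Draw a standard Gaussian $g_0$ and put $H=M(g_0)$. By Markov's inequality and the Gaussian law of $\langle g_0,\lambda\rangle$, with probability at least $0.1$ we have
$$\mu:=\langle g_0,\lambda\rangle\in[1,2],\qquad\|H\psi-\mu\phi\|\le10\zeta,\qquad\|H\|\le10Z^2.$$
Condition on this event. Then $\psi^\top H\psi\ge1/2$. For a fresh $g$, let $\theta_g=\langle g,\lambda\rangle/\mu$. The triangle inequality gives
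$$\mathbb E\,\|(M(g)-\theta_gH)\psi\|^2\le(11\zeta)^2.$$

For large absolute constants $C_1$ and then $C_2$, set
$$\tau=\lceil C_1\log Z\rceil,\quad\ell=\lceil C_2\log Z\rceil,\quad\rho=\frac\alpha{72},\quad\Theta=100\sqrt\tau,\quad\xi=\frac1{2\tau},\quad\sigma=\frac1{200\tau(\ell+1)}.$$
A *center* is a point of $2\rho\mathbb Z\cap[-\Theta-\rho,\Theta+\rho]$. Let $J=O(\Theta/\rho)$ be the number of centers, and let $h=\rho\xi\sqrt\sigma/(2J)$.

Call $g$ *good* if $|\theta_g|\le\Theta$ and $\|(M(g)-\theta_gH)\psi\|\le11\Theta\zeta$. A random $g$ fails to be good with probability at most $2/\Theta^2$. The *true center* for $g$ is the center nearest to $\theta_g$. For small enough $c_0$ we have $11\Theta\zeta\le h\sqrt\sigma$, because $h\sqrt\sigma/\Theta=\Omega(\alpha^2/(\tau^3\ell))$.

**Window penalties.** For a center $\theta$, define a positive definite matrix $P_{g,\theta}$ by
$$x^\top P_{g,\theta}\,x=\min_{x_0=x,\ x_1,\dots,x_\ell}\ \sigma\sum_{j=0}^{\ell}\|x_j\|^2+h^{-2}\sum_{j=0}^{\ell-1}\big\|(M(g)-\theta H)x_j-\rho Hx_{j+1}\big\|^2.$$
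This matrix is a Schur complement, so it can be computed in polynomial time. It has two properties.

First, if $g$ is good and $\theta$ is its true center, then
$$\psi^\top P_{g,\theta}\,\psi\le\frac1{100\tau}. \tag{7}$$
To see this, take $x_j=t^j\psi$ with $t=(\theta_g-\theta)/\rho\in[-1,1]$. The $j$th residual is $t^j(M(g)-\theta_gH)\psi$, so the cost is at most $2\sigma(\ell+1)$.

Second, if $|\theta-\theta'|\ge4\rho$, $x^\top P_{g,\theta}x\le1$ and $y^\top P_{g,\theta'}y\le1$, then
$$|x^\top Hy|\le\xi/J. \tag{8}$$
This is a robust form of the classical $H$-orthogonality of generalized eigenspaces. To prove it, take minimizing chains $(x_i)$ and $(y_j)$, with residuals $(f_i)$ and $(f_j')$. The chain vectors have norm at most $\sigma^{-1/2}$, and the residuals have norm at most $h$. Put $q_{ij}=x_i^\top Hy_j$. Evaluating $x_i^\top M(g)y_j$ from both sides gives, for $i+j<\ell$,
$$(\theta'-\theta)q_{ij}=\rho(q_{i+1,j}-q_{i,j+1})+f_i^\top y_j-x_i^\top f_j'.$$
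Hence $q_s:=\max_{i+j=s}|q_{ij}|$ satisfies $q_s\le q_{s+1}/2+h/(2\rho\sqrt\sigma)$. Since $q_\ell\le\|H\|/\sigma$,
$$q_0\le\frac{2^{-\ell}\|H\|}\sigma+\frac h{\rho\sqrt\sigma}\le\frac\xi J$$
when $C_2$ is large.

**The potential.** For $Q\succ0$ define the *mass*
$$m(Q)=\max\{\operatorname{tr}(I-X^\top QX):X^\top HX=I\},$$
where $X$ may have any number of columns, including none. Trace problems under such indefinite constraints appear in [19].

If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $Q^{-1/2}HQ^{-1/2}$, then
$$m(Q)=\sum_{j:\,\mu_j>1}(1-1/\mu_j).$$
Indeed, a change of variables reduces to $Q=I$. For feasible $X$, the eigenvalues of $(X^\top X)^{-1}$ are those of the compression of $H$ to the range of $X$, so interlacing gives the upper bound. Scaled eigenvectors attain it. Thus $m(Q)$ is computable, it is at most $N$, and it has a maximizer with $X^\top QX\preceq I$.

Define the *children* of $Q$ by $Q_{g,\theta}=Q/(1-\xi)+P_{g,\theta}$. We claim that for any set of centers with pairwise distances at least $4\rho$,
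$$\sum_\theta m(Q_{g,\theta})\le m(Q). \tag{9}$$
Take maximizers $X_\theta$ with $X_\theta^\top Q_{g,\theta}X_\theta\preceq I$, and concatenate them into a matrix $X$. The diagonal blocks of $G=X^\top HX$ are identities. By (8), every other block has norm at most $\xi/J$. Hence $G\succeq(1-\xi)I$, and $XG^{-1/2}$ is feasible. Its cost is
$$\operatorname{tr}(G^{-1}X^\top QX)\le\frac1{1-\xi}\sum_\theta\operatorname{tr}(X_\theta^\top QX_\theta)\le\sum_\theta\operatorname{tr}(X_\theta^\top Q_{g,\theta}X_\theta),$$
which proves (9).

**The search tree.** Start from the root $I/16$. At depth $t=1,\dots,\tau$, draw a fresh $g_t$, form all children of the surviving nodes, and keep those with mass at least $1/2$.

The centers split into two classes, each of which is $4\rho$-separated. By (9), the total mass at most doubles at each depth. So each depth has at most $2^{\tau+1}N=Z^{O(1)}$ surviving nodes.

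Consider the branch that always takes the true center. All the $g_t$ are good with probability at least $0.99$. In that case (7) and $(1-\xi)^{-\tau}\le2$ give $\psi^\top Q\psi\le2(1/16+1/100)<1/4$ along this branch. Taking $X=\psi/\sqrt{\psi^\top H\psi}$ shows that $m(Q)\ge1/2$, so the whole branch survives.

Call a node $Q$ *stable* if, with probability at least $0.99$, a fresh $g$ is good and the child at its true center has mass greater than $m(Q)/2$. At an unstable node, with conditional probability at least $0.01$, either the next $g_t$ is not good or the mass falls by at least half. Mass never increases along a branch, by (9). So if all the $g_t$ are good, it can halve at most $\log_2(2N)$ times. Comparison with a $\mathrm{Binomial}(\tau,0.01)$ variable shows that, for large $C_1$, the tree contains a stable node with probability at least $0.9$.

**Reading off $\lambda$.** At each surviving node $Q$, let $F(g)$ be a center that maximizes $m(Q_{g,\theta})$. By (9), two children with mass above $m(Q)/2$ have centers at most $2\rho$ apart. So at a stable node,
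$$\Pr\big[\,|F(g)-\langle g,\lambda/\mu\rangle|\le3\rho\,\big]\ge0.99.$$

We decode by $\ell_1$ regression, as in [20]. Draw $C_3L$ fresh Gaussian vectors, with $C_3$ a large constant, and let $\lambda'$ minimize the sample average of $|F(g)-\langle g,\lambda'\rangle|$. With probability at least $0.9$, at most 2% of the samples violate the bound above, and every unit vector $e$ satisfies the standard estimates
$$\operatorname{avg}\,\langle g,e\rangle^2\le2,\qquad\operatorname{avg}\,|\langle g,e\rangle|\ge3/4.$$
Put $\Delta=\lambda'-\lambda/\mu$. Optimality of $\lambda'$ and Cauchy–Schwarz give
$$0\ge\operatorname{avg}|\langle g,\Delta\rangle|-2\operatorname{avg}\big(\mathbf 1_{\rm violating}|\langle g,\Delta\rangle|\big)-6\rho\ge(0.75-0.4)\|\Delta\|-6\rho.$$
So $\|\Delta\|\le18\rho$. Since $\|\lambda/\mu\|\ge1/2$, the vector $\lambda'/\|\lambda'\|$ is within $72\rho=\alpha$ of $\lambda$. The algorithm outputs this vector at every surviving node where $\lambda'\ne0$. ∎

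### A.2 Proof of Lemma 1

Put $X_j=\phi_j\Lambda+Y_j$. The $(j_1,\dots,j_n)$ coordinate of $W^{(n)}_{st}\psi^{\otimes n}$ is $(X_{j_1}\cdots X_{j_n})_{st}$.

Expand this product into $2^n$ words by choosing, at each position, the signal family $(\phi_j\Lambda)_j$ or the error family $(Y_j)_j$. The all-signal word gives $(\Lambda^n)_{st}\phi^{\otimes n}$. We bound the Euclidean norm of each other word over all the indices $s,t,j_1,\dots,j_n$.

For symmetric matrices $V_j$ and any matrix $B$,
$$\max\Big\{\sum_j\|BV_j\|_F^2,\ \sum_j\|V_jB\|_F^2\Big\}\le\Big\|\sum_jV_j^2\Big\|\,\|B\|_F^2.$$
So extending a word on either side multiplies its norm by at most $K$ for the signal family, and by at most $\eta$ for the error family.

Build a mixed word outward from one of its signal positions, which has norm $\|\Lambda\|_F\le K$. The resulting norm is at most $K^{n-1}\eta$. Build the all-error word from the identity matrix, which gives $\sqrt{2d}\,\eta^n$. The triangle inequality completes the proof. ∎

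## B Proofs for non-orthogonal tensor factorization

By (4), $\epsilon_0\le2\kappa^4\beta d^{-1/4}$ and $\epsilon_1\le2\kappa^3\beta$. The constants hidden in $O(\cdot)$ do not depend on $C_0$, which is chosen last.

### B.1 Proof of Lemma 2

(a) Let the head consist of the $\min(k,d)$ terms with largest $|\langle c_j,z\rangle|$. Its vector of coefficients has norm at most $\kappa^2$. The matrix of the corresponding $a_j$ has norm at most $\kappa$, and the $b_j$ are unit vectors. So the head has Frobenius norm at most $\kappa^3$.

Each remaining coefficient is at most $\kappa^2/\sqrt d$ in absolute value. Split the remaining terms into $r-1$ groups of size at most $d$. Each group has spectral norm at most $\kappa^4/\sqrt d$. The noise contributes at most $\epsilon$.

(b) The terms with $j\neq i$ have coefficients at most $\kappa\nu$. They form at most $r$ groups, each of norm at most $\kappa^3\nu$. The noise contributes at most $\kappa\epsilon$. ∎

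### B.2 Random projections: proof of Lemma 3

**Setup.** Fix a term and drop its index. After a sign change, assume $\pi>0$. The algorithm keeps both signs of every candidate. Put
$$\psi=\frac{(a',b')}{\sqrt2\,\pi},\qquad\phi=\frac{(a,b)}{\sqrt2}.$$
Then $\|\phi\|=1$, $\langle\psi,\phi\rangle=1/\pi\ge1/\kappa$, and $1/\kappa\le\|\psi\|\le\kappa$.

For $y\in\mathbb R^{2d}$, let $B_y$ be the $2d\times d$ matrix of the map $z\mapsto D(z)y$. It consists of two stacked projections of $\hat T$. By Lemma 2(a), it is the sum of a matrix of Frobenius norm at most $\kappa^3\|y\|$ and a matrix of spectral norm at most $\epsilon_0\|y\|$. Together with Lemma 2(b), this gives
$$B_\psi=\phi c^\top+E,\qquad\|E\|\le\epsilon_1,\qquad\|E\|_F\le1+\kappa^4+\kappa\epsilon_0\sqrt d. \tag{10}$$

Let $\Lambda$ be the dilation of the head of $\hat T(I,I,c)$. Then $\|\Lambda\|_F\le\kappa^4$ and $\|D(c)-\Lambda\|\le\epsilon_0$. By (10), $\|\Lambda\psi-\phi\|\le\epsilon_1+\kappa\epsilon_0\le1/2$. Hence $\|\Lambda\phi\|\ge\psi^\top\Lambda\phi/\|\psi\|\ge\kappa^{-2}$. Since $n$ is even, Jensen's inequality gives
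$$\kappa^{-2n}\le\phi^\top\Lambda^n\phi\le\|\Lambda^n\|_F\le\kappa^{4n}. \tag{11}$$

**Step 1.** By (3), $(W_{st}\psi)_j=D(B_\psi^\top e_j)_{st}$. This has the form required by Lemma 1, with
$$Y_j=\phi_j(D(c)-\Lambda)+D(E^\top e_j).$$
For a unit vector $y$,
$$\Big(\sum_j\|Y_jy\|^2\Big)^{1/2}\le\epsilon_0+\|B_yE^\top\|_F\le\epsilon_0+\kappa^3\epsilon_1+\epsilon_0\|E\|_F=:\eta.$$
Because $\epsilon_0^2\sqrt d\le4\kappa^8\beta^2$, we have $\eta\le\kappa^{O(1)}\beta\le d^{-\delta}$. As $n-1\ge1/\delta$, the residual in Lemma 1 is at most $\kappa^{O(n)}\beta$.

Apply Theorem 2 with the three vectors
$$\frac{\psi^{\otimes n}}{\|\psi\|^n},\qquad\frac{\|\Lambda^n\|_F\,\phi^{\otimes n}}{\|\psi\|^n},\qquad\frac{\Lambda^n}{\|\Lambda^n\|_F}$$
in the roles of $\psi,\phi,\lambda$. Take $\gamma=\kappa^{-5n}$, $\alpha=\chi:=\kappa^{-6n}/2$ and $Z=(d\kappa)^{O(n)}$. The normalized residual is still at most $\kappa^{O(n)}\beta$. Also,
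$$\log^4Z\le O(\delta^{-8})(d\kappa)^\delta\le\kappa^{O(n)}d^\delta.$$
Since $\beta=\kappa^{-C_0/\delta}d^{-\delta}$, the hypothesis of Theorem 2 holds for large $C_0$.

By (11), the list then contains a matrix $\Lambda'$ with $\|\Lambda'\|_F=1$ and $\phi^\top\Lambda'\phi\ge\chi$. Let $(y_j)$ be an orthonormal eigenbasis of its symmetric part. Cauchy–Schwarz gives
$$\chi\le\Big(\sum_j\langle y_j,\phi\rangle^4\Big)^{1/2}\le\max_j|\langle y_j,\phi\rangle|.$$
So some vector $y$ tried in step 2 has $|\langle y,\phi\rangle|\ge\chi$.

**Step 2.** Put $\theta=\chi\alpha_0/(8\kappa)$. Let $w_1,\dots,w_L$ be the right singular vectors of $B_y$ with singular value above $\theta$. For large $C_0$ we have $\epsilon_0,\epsilon_1\le\theta/2$. Weyl's inequality then gives $L\le(2\kappa^3/\theta)^2=\kappa^{O(n)}$.

Symmetry of $D(z)$ and (10) give
$$B_y^\top\psi=B_\psi^\top y=\langle y,\phi\rangle c+E^\top y.$$
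So the projection $\bar c$ of $c$ onto the span of the $w_l$ satisfies $\|c-\bar c\|\le(\theta\kappa+\epsilon_1)/\chi\le\alpha_0/4$.

Next, $D(w_l)\psi=\langle\bar c,w_l\rangle\phi+Ew_l$. The total residual is at most $\epsilon_1\sqrt L\le\kappa^{O(n)}\beta$. After normalizing as before, Theorem 2 applies with $\gamma=1/(2\kappa^3)$ and $\alpha=\alpha_0/2$. It returns the coordinates of a unit vector within $\alpha_0/2$ of $\bar c/\|\bar c\|$, and hence within $\alpha_0$ of $c$.

A union bound over the two calls, the three modes and the $k\le2d^2$ terms completes the proof. ∎

### B.3 Plug-in projections: proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The matrix in parentheses in (5) equals $yz^\top-(y-\hat b)(z-\hat c)^\top$. By Lemma 2(b), the point $(a_i'/\pi_i,b_i,c_i)$ is therefore feasible. Also, every solution satisfies $\|\hat T(x,I,I)-yz^\top\|\le2\epsilon_1+2\alpha^2$.

Evaluate $\hat T(x,I,c_i')$ once from this bound and once from Lemma 2(b). This gives
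$$\big\|\langle z,c_i'\rangle y-\pi_i\langle x,a_i\rangle b_i\big\|\le4\kappa(\epsilon_1+\alpha^2).$$
We have $\langle z,c_i'\rangle\ge1-2\alpha\kappa\ge0.9$, $\|y\|\ge0.9$ and $\langle y,b_i\rangle>0$. So the angle between $y$ and $b_i$ is acute, with sine at most $5\kappa(\epsilon_1+\alpha^2)$. This proves the bound for $y$. The argument for $z$ is the same.

The new radius is at most $8\kappa\epsilon_1+0.4\alpha$. It stays below $\alpha_0$ and falls below $14\kappa\epsilon_1$ within $O(\log(1/\epsilon_1))$ iterations. ∎

*Proof of Lemma 5.* For the first claim, take $x=a_i'/\pi_i$ and $y=b_i'/\pi_i$.

Conversely, suppose (6) holds. By Lemma 2(a), the head of $\hat T(x,I,I)$ has spectral norm at least $1-30\kappa\epsilon_1-2\kappa\epsilon_0\ge1/2$. So some $j$ has $|\pi_j\langle x,a_j\rangle|\ge1/(2\kappa^2)$. Evaluating $\hat T(x,I,c_j')$ in two ways gives
$$\big\|\langle\tilde c,c_j'\rangle\tilde b-\pi_j\langle x,a_j\rangle b_j\big\|=O(\kappa^2\epsilon_1).$$
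Hence $\tilde b$ is within $O(\kappa^4\epsilon_1)$ of $\pm b_j$. Using $b_j'$ gives the same conclusion for $\tilde c$ and $\pm c_j$.

The second inequality in (6) similarly places $\tilde a,\tilde c$ near $\pm a_{j'},\pm c_{j'}$ for some $j'$. Distinct factors are $(1-\nu)/\kappa$-separated, even up to sign, so $j'=j$.

Change signs within term $j$ so that its factors agree with the triple. Evaluating $\hat T(x,b_j',c_j')$ in two ways gives $|\pi_j\langle x,a_j\rangle-1|\le\kappa^{O(1)}\epsilon_1$. In particular, $|\langle x,a_j\rangle|\ge1/(2\kappa)$. It follows that $|1/\langle x,\tilde a\rangle-\pi_j|\le\kappa^{O(1)}\epsilon_1$. ∎

## C Proof for higher-order tensors

Let $q=\lfloor p/2\rfloor\ge2$, and fix a term $\pi\,u_1\otimes\cdots\otimes u_p$ with $\pi>0$. We use two standard facts:

- A tensor of order $m$ has Frobenius norm at most $d^{(m-1)/2}$ times its operator norm.
- A columnwise tensor product of matrices with unit columns has spectral norm at most that of any one of them. This is Schur's bound for entrywise products of Gram matrices.

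**The link.** We define a tensor $\mathcal G$ with two *bond* modes. Its other modes are split into two sets $\mathcal I$ and $\mathcal O$.

If $p$ is even, let $\mathcal G=\hat T$ and $\bar\pi=\pi$. Modes 1 and 2 are the bonds, and the remaining modes are split equally.

If $p$ is odd, let $\mathcal G$ be the contraction of two copies of $\hat T$ along mode $p$, and let $\bar\pi=\pi^2$. Modes 1 and 2 of the first copy are the bonds. Each of $\mathcal I$ and $\mathcal O$ receives $q-1$ modes of the first copy and $q$ modes of the second.

Let $\phi_{\mathcal I}$ and $\psi_{\mathcal I}$ be the tensor products over $\mathcal I$ of the factors and of their approximate inverse factors, respectively. Define $\phi_{\mathcal O}$ and $\psi_{\mathcal O}$ likewise.

*Claim.* Contracting $\mathcal G$ with $\psi_{\mathcal I}$ gives $\bar\pi\,\phi_{\mathcal O}\otimes u_1\otimes u_2+\mathcal Y$. Contracting $\mathcal Y$ with a unit vector in either bond mode leaves Frobenius norm at most $\kappa^{O(1)}\beta$. The same holds with $\mathcal I$ and $\mathcal O$ exchanged.

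*Even $p$.* After the contraction, the other terms have weights at most $\kappa\nu$. Grouping them as in Lemma 2 shows that every flattening of their sum has spectral norm at most $\kappa^3\nu r$. The noise leaves a tensor of order $q$, with Frobenius norm at most $\kappa^q\epsilon d^{(q-1)/2}\le\kappa^q\beta$.

*Odd $p$.* After contraction with $\psi_{\mathcal I}$ and the unit vector, the two copies become $d^q\times d$ matrices $Z_1$ and $Z_2$. The result is $Z_1Z_2^\top$. Each $Z_i$ is a sum of three parts:

- The chosen term has rank at most one and norm at most $\kappa$.
- The other terms have total Frobenius norm at most $\kappa^4\nu r$. For $Z_1$ this follows from the flattening bound above. For $Z_2$, at least two inverse factors are contracted, so each group of $d$ terms has a coefficient vector of norm at most $\kappa^3\nu$.
- The noise has rank at most $d$ and spectral norm at most $\kappa^q\epsilon d^{(q-1)/2}\le\kappa^q\beta d^{-1/4}$.

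The product of the two noise parts has Frobenius norm at most $\kappa^{2q}\beta^2$. Each of the other seven error products has Frobenius norm at most $\kappa^{O(1)}\beta$, by $\|XY\|_F\le\|X\|_F\|Y\|$. This proves the claim.

**Rough estimates.** For $s,t\in[d]$, let $\mathcal G_{st}$ be the $\mathcal I\times\mathcal O$ matrix obtained by fixing the bond indices. Set $W_{s,d+t}=W_{d+t,s}=\operatorname{dil}(\mathcal G_{st})$, and set the remaining $W_{st}$ to zero. By the claim, Lemma 1 applies with $\eta=\kappa^{O(1)}\beta$ and
$$\psi=\frac{(\psi_{\mathcal I},\psi_{\mathcal O})}{\sqrt2\,\bar\pi},\qquad\phi=\frac{(\phi_{\mathcal I},\phi_{\mathcal O})}{\sqrt2},\qquad\Lambda=\operatorname{dil}(u_1u_2^\top).$$
For even $n$ we have $\Lambda^n=u_1u_1^\top\oplus u_2u_2^\top$. As in step 1 of Appendix B.2, Theorem 2 recovers $\Lambda^n/\sqrt2$ to accuracy $\alpha_0/(3p)$. The leading singular vector of the first block is then within $\alpha_0/p$ of $\pm u_1$. Permuting the modes gives such a list for every factor.

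**Refinement and certification.** Contract all but three modes of $\hat T$ with listed vectors. The result is a third-order instance with weights at most $\kappa$ and noise at most $\epsilon$. For the correct listed vectors, the chosen term has weight at least $1/2$. Lemma 4 therefore refines each factor to accuracy $14\kappa\epsilon_1$.

Accept a $p$-tuple of refined vectors if, for every $s\ge3$, its vectors in modes $1,2,s$ pass (6) after the other modes are contracted with its remaining vectors. By Lemma 5, the correct tuples are accepted.

In any accepted tuple, each tested triple is close to a true term. Separation of the factors in mode 1 forces this to be the same term for every $s$. The contracted weight of that term is then within $\kappa^{O(1)}\epsilon_1$ of its original weight. Clustering as in Theorem 1 proves Theorem 3. ∎

## D Proofs of auxiliary results

**Locally independent factors.** Fix $i$ and $h\in\mathbb R^k$. Let $S$ consist of $i$ and the indices of the $s-1$ other entries of largest magnitude (all of them if $k\le s$). Sort the remaining entries by magnitude into blocks of size $s$. The Euclidean norms of these blocks sum to at most $2\|h\|_1/\sqrt s$. Hence
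$$|h_i|\le\kappa\|Uh_S\|\le\kappa\|Uh\|+2\kappa^2\|h\|_1/\sqrt s.$$
The right side is the support function of the convex set $\{U^\top v+w:\|v\|\le\kappa,\ \|w\|_\infty\le2\kappa^2/\sqrt s\}$. So this set contains $e_i$. The corresponding $v$ has $\langle v,u_i\rangle\ge1/2$, and we take $u_i'=v/\langle v,u_i\rangle$. ∎

**Proof of Proposition 1.** Let $E_{ij}=\pm1$ be the edge signs of $G(d,1/2)$. Define $P_{ijl}=E_{ij}E_{jl}E_{il}$ for distinct indices, and $P_{ijl}=0$ otherwise. By [23, Theorem 1], $\|P\|=O(\sqrt d\log^4d)$ with probability at least $1-1/d$.

Let $P'$ be the same tensor after planting a clique on a set $S$ of size $s=\lceil d^{1/2-\delta/2}\rceil$. Split $P'-\mathbf 1_S^{\otimes3}$ into eight blocks according to which indices lie in $S$.

- A block with at most one index in $S$ is a block of $P$, so its norm is at most $\|P\|$.
- The block $S^3$ is minus the indicator of a repeated index. Its norm is at most $3\sqrt s+2$.
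- A block with exactly two indices in $S$ flattens to a matrix with independent rows $(E_{il}E_{jl})_{i\ne j\in S}$, for $l\notin S$. Each row has squared norm at most $d$ and second moment matrix at most $2I$. The matrix Chernoff bound [24] gives norm $O(\sqrt{d\log d})$ with high probability.

Thus $s^{-3/2}P'=u^{\otimes3}+R$, where $u=\mathbf 1_S/\sqrt s$ and $\|R\|\le d^{-1/4+\delta}$ for large $d$.

Run the assumed algorithm and try both signs of its output $\tilde u$. Let $S'$ index the $s$ largest coordinates. Each pair of misplaced indices contributes at least $1/(2s)$ to $\|\tilde u-u\|^2$, so $|S'\setminus S|\le0.02s$. With high probability, no vertex outside $S$ has more than $0.6s$ neighbors in $S$. Then $S$ is exactly the set of vertices with at least $3s/4$ neighbors in $S'$. ∎

**Proof of Proposition 2.** Let $s=4^m$. Let $h_1,\dots,h_s$ be the columns of the $m$th Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. They form an orthonormal basis of $\mathbb R^s$ with entries $\pm\nu$, and $\sum_jh_j=\sum_je_j$.

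The families $(e_j)$ and $(h_j)$ thus have equal moments of orders 0, 1 and 2. Consequently, for every $t\in\mathbb R^d$,
$$\sum_j(e_j+t)^{\otimes3}-\sum_j(h_j+t)^{\otimes3}=\sum_je_j^{\otimes3}-\sum_jh_j^{\otimes3}.$$
Take $t$ orthogonal to $\mathbb R^s$ with $\|t\|=\nu$, and normalize the factors on the left.

Both factor matrices have norm at most 2, and the weights lie between 1 and 2 in absolute value. Multiples of $e_j$ and $h_j$ serve as approximate inverse factors with parameter $\nu$. Each factor on the left has a component $\nu/\sqrt{1+\nu^2}\ge\nu/2$ along $t$, whereas the factors on the right have none. ∎
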